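# When a Deadline Raises Priority: Whittle Index Overshoot in Finite Horizon Restless Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless Multi-Armed Bandits (RMAB) are used to allocate scarce interventions in programs that have an end date. Fast planners for such programs, including planners with fairness constraints, assume *index decay*: the Whittle index of an arm rises with the remaining time towards its infinite horizon value. We ask whether a deadline can instead raise the index, and by how much. For partially observable two-state arms, we give a necessary and sufficient condition for index decay. The condition does not depend on the discount factor. It fails for every arm that can lapse and that gains more from an intervention in the bad state than in the good state. We then prove that no horizon can raise the index above three times its infinite horizon value. A factor of two can be approached, and two is the exact constant for arms that restart when activated. We also show that optimality of threshold policies does not imply indexability at a finite horizon.

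## 1 Introduction

A health worker can contact only a few patients each day, and each patient is enrolled for a limited time. RMAB models describe this situation by treating each patient as an arm whose hidden state changes whether or not it is contacted [Mate et al., 2020]. The usual policy contacts the arms with the largest Whittle index [Whittle, 1988].

Exact finite horizon indices are costly, so existing methods interpolate. Let $W_T$ be the index with $T$ steps remaining. Mate et al. [2022] show that $W_T>W_1>W_0=0$ for $T>1$, assuming indexability, and fit a curve through $W_0$, $W_1$ and $W_\infty$. Li and Varakantham [2022] use such a curve in their planner for RMAB with fairness constraints. To justify it, they state that $W_{T+1}>W_T$ for indexable arms (their Theorem 2), so that $W_\infty$ is an upper bound. Their appendix leaves one step of this argument to future work.

For classical bandits, whose passive arms are frozen, the index is indeed monotone in the horizon [Niño-Mora, 2011]. A restless arm is different. With unlimited time, it may pay to postpone an intervention until the arm is more likely to need it. Near a deadline, postponing also shortens the period in which the intervention helps. Section 5 gives an indexable arm with
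$$W_1=\tfrac{12}{32},\qquad W_2=\tfrac{15}{32},\qquad W_\infty=\tfrac{14}{32}.$$
We call the event $W_T>W_\infty$ *overshoot*.

Earlier work gives infinite horizon index formulas for two-state arms [Liu and Zhao, 2010; Liu et al., 2011; Mate et al., 2020; Niño-Mora and Pellitero García, 2026]. Ghosh et al. [2022] show that index policies can lose reward at finite horizons. We know of no earlier study of when overshoot occurs or how large it can be.

**Contributions:**

- We characterize the arms that satisfy index decay (Theorem 1). This disproves the general statement of Li and Varakantham [2022] and identifies exactly when monotonicity holds.
- We prove $W_T\le 3W_\infty$ for all arms, beliefs, horizons and discount factors, without assuming indexability (Theorem 2). For restart arms we prove the sharp bound $W_T\le 2W_\infty$. With three hidden states, no constant suffices.
- We exhibit arms that have optimal threshold policies at every horizon but are not indexable at horizon three (Theorem 3). This contradicts the sufficient condition stated as Theorem 2 of Mate et al. [2022].

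## 2 Problem Description

A planner activates a limited number of independent arms at each step. Indices are computed separately for each arm, so we consider one arm. Its hidden state is $1$ (good, reward $1$) or $0$ (bad, reward $0$). Activation reveals the state and applies the transition matrix $P^a$. The passive action reveals nothing and applies $P^p$. The belief $\omega\in[0,1]$ is the probability of the good state, and $\beta\in(0,1)$ is the discount factor.

Put $a=P^a_{1,1}-P^a_{0,1}$ and $p=P^p_{1,1}-P^p_{0,1}$. Throughout, we make the assumptions of Mate et al. [2020] in weak form:
$$a\ge0,\qquad 0\le p<1,\qquad P^a_{s,1}\ge P^p_{s,1}\quad(s=0,1).\tag{1}$$
We call the arm *forward* if $a<p$ and *reverse* if $a>p$. It is a *restart arm* if $a=0$.

The *effect* of activation in state $s$ is $P^a_{s,1}-P^p_{s,1}$. We work with the probability $y$ of the state that has the larger effect. For forward arms, set $y=1-\omega$ and $\sigma=-1$. Otherwise set $y=\omega$ and $\sigma=+1$. In this coordinate:

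- The expected effect is $g(y)=e+qy$, where $e\ge0$ is the smaller effect and $q=|a-p|$.
- The passive update is $\tau y=b+py$, where $b=\tau0$. Its fixed point is $y^*=b/(1-p)$, and the corresponding belief is $\omega^*$.
- Activation resets the belief to one of two values, $c$ with probability $1-y$ and $d=c+a$ with probability $y$.

These quantities satisfy
$$c+ay=\tau y+\sigma g(y).\tag{2}$$

## 3 Background: Whittle Index

Suppose each passive action earns a subsidy $\lambda$. Starting from $V_{\lambda,-1}=0$, let $V_{\lambda,T}(\omega)$ be the larger of
$$
\begin{aligned}
V_{\lambda,T}(\omega;0)&=\lambda+\omega+\beta V_{\lambda,T-1}(P^p_{0,1}+p\omega),\\
V_{\lambda,T}(\omega;1)&=\omega+\beta\big[\omega V_{\lambda,T-1}(P^a_{1,1})+(1-\omega)V_{\lambda,T-1}(P^a_{0,1})\big].
\end{aligned}
$$
The case $T=\infty$ is the uniform limit. The Whittle index is
$$W_T(\omega)=\inf\{\lambda: V_{\lambda,T}(\omega;1)\le V_{\lambda,T}(\omega;0)\}.$$
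We also write it as $W_T(y)$. In particular, $W_0=0$ and $W_1=\beta g$.

**Definition 1.** An arm is *indexable at horizon $T$* if the set of beliefs where passivity is optimal grows monotonically from $\emptyset$ to $[0,1]$ as $\lambda$ increases.

**Definition 2.** An arm satisfies *index decay* if $W_T(\omega)\le W_{T+1}(\omega)$ for all $\omega$ and $T$.

## 4 Overshoot in RMAB

We measure values relative to never activating, which is a form of reward shaping [Ng et al., 1999]. Let
$$K=1-\beta p,\qquad h_t=\beta\sum_{j=0}^{t-1}(\beta p)^j,\qquad h=h_\infty=\beta/K.$$
Starting from $U_{-1}=0$, define
$$
\begin{aligned}
A_t(y)&=h_tg(y)-\lambda+\beta\big[(1-y)U_{t-1}(c)+yU_{t-1}(d)\big],\\
U_t(y)&=\max\{A_t(y),\ \beta U_{t-1}(\tau y)\}.
\end{aligned}\tag{3}
$$
The function $A_t$ is affine, and we denote its slope by $\kappa_t$. The advantage of activation is $\Lambda_t(y)=A_t(y)-\beta U_{t-1}(\tau y)$. The value of being allowed to wait is $R_t=U_t-A_t\ge0$. Unrolling (3) gives
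$$\beta U_{t-1}(\tau y)=\max\Big\{0,\ \sup_{1\le j\le t}\beta^jA_{t-j}(\tau^jy)\Big\}.\tag{4}$$

**Lemma 1.** *For every real $\lambda$ and $0\le t\le\infty$:*

- *(a) $\Lambda_t(y)=V_{\lambda,t}(\omega;1)-V_{\lambda,t}(\omega;0)$.*
- *(b) $U_t$ is nonnegative and convex. Both $U_t$ and $A_t$ are nondecreasing in $y$ and $t$ and nonincreasing in $\lambda$. The dependence of $A_t$ on $\lambda$ is strict.*
- *(c) If $y\ge y^*$, then $U_t(y)=A_t(y)^+$ and $\Lambda_t(y)$ has the sign of $A_t(y)$.*
- *(d) $R_t$ is nonincreasing. Hence a threshold policy is optimal.*
- *(e) $\Lambda_t>0$ everywhere if $\lambda<0$, and $\Lambda_t<0$ everywhere if $K\lambda>\beta g(1)$.*

Lemmas 1 and 2 are proved in Appendix A.

### 4.1 Infinite Horizon

We need the following form of the stationary index, which is a variant of the formulas cited in the introduction. For $y<y^*$, define
$$F(x)=\sum_{j\ge0}\beta^j(y-\tau^jx)^+,\qquad F=F(c),\qquad \Delta=F(c)-F(d).$$

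**Lemma 2.** *The advantage $\Lambda_\infty(y)$ has the sign of $W_\infty(y)-\lambda$, and $\limsup_TW_T(y)\le W_\infty(y)$. If $q>0$ and $y<y^*$, then*
$$W_\infty(y)=\frac{\beta N}{1-\beta a+\beta K\Delta},\qquad N=g(y)+\beta(e\Delta+qF).\tag{5}$$

### 4.2 Finite Horizon

Index decay holds exactly when no activation can leave the arm less responsive than it is in its passive steady state:
$$\min\{g(c),g(d)\}\ \ge\ g(y^*).\tag{6}$$
Equivalently, $q=0$ or $c\ge y^*$.

**Theorem 1.** *Fix any $\beta\in(0,1)$.*

1. *If (6) holds, the arm is indexable at every horizon, and $W_0\le W_1\le\dots\le W_\infty$ at every belief.*
2. *If (6) fails, index decay fails. Moreover, unless the arm is reverse with $P^a_{1,1}=1$, every $y<y^*$ sufficiently close to $y^*$ has a horizon $T$ with $W_T(y)>W_\infty(y)$.*

*Proof Sketch.* Under (6), the slope of $U_t$ increases with the horizon and decreases with the subsidy. If (6) fails, take $y$ just below $y^*$ and $\lambda=W_\infty(y)$. We find a horizon at which one run of consecutive activations is profitable and a second run is not. At that horizon, delaying the run is strictly worse than starting it now. Appendix B gives the full proof. □

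For a reverse arm, (6) says $P^a_{0,1}\ge\omega^*$. For a forward arm, $c\le b\le y^*$ and $p>0$, so (6) says $P^p_{1,1}=1$. Thus **every forward arm that can lapse overshoots**. The affected beliefs include $\tau^jc$ for all large $j$. These are beliefs of arms that have waited a long time, which are the arms that fairness constraints are meant to protect.

Assuming indexability does not restore decay. Raising $\lambda$ by $x>0$ lowers $A_T$ by at least $x$, and lowers $\beta U_{T-1}$ by at most $(\beta+\dots+\beta^T)x$. So every arm is indexable at every finite horizon when $\beta\le1/2$, and Theorem 1 covers these discount factors.

### 4.3 Size of the Overshoot

**Theorem 2.** *If activation is optimal at belief $\omega$ and subsidy $\lambda$ for some horizon, then $\lambda\le3W_\infty(\omega)$. In particular,*
$$W_T(\omega)\le3W_\infty(\omega)\qquad\text{for all }T.$$
*For restart arms, both statements hold with $2$ in place of $3$, and $2$ cannot be lowered.*

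*Proof Sketch.* An optimal activation must be at least as good as skipping it and at least as good as delaying it by one step. Such comparisons are familiar from inspection scheduling [Barlow et al., 1963]. We combine the two so that the unknown continuation value drops out by convexity, and compare the result with (5). Appendix C proves the upper bounds, and Section 5 proves sharpness. □

The logistic interpolation of Li and Varakantham [2022] never exceeds $W_\infty$, so it can underestimate the index by a factor approaching two. Theorem 2 supplies a valid ceiling. An arm whose stationary index is below a third of the current cutoff can be excluded from the index ranking without any finite horizon computation.

### 4.4 Indexability

**Theorem 3.** *There is a nonempty open set of forward arms and discount factors for which the arm is not indexable at horizon $3$.*

The proof is a computation in Section 5. By Lemmas 1 and 2, these arms have optimal threshold policies for every subsidy and horizon, and they are indexable at the infinite horizon.

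## 5 Examples

All computations in this section are exact.

**Overshoot by a factor approaching two.** Take $P^a_{0,1}=P^a_{1,1}=1$, $P^p_{0,1}=0$ and $P^p_{1,1}=p$. Then $c=d=0$. Consider horizon $T$ and the belief $\omega=p^{T-1}$, which is reached $T$ steps after an activation. Here $g(\tau^jy)=1-p^{T+j}$. Suppose that
$$h_{T-j}(1-p^{T+j})\le h_T(1-p^T)\qquad(1\le j\le T).\tag{7}$$
Then $A_{T-j}(\tau^jy)\le A_T(y)$ for every subsidy. By (4), activation is strictly optimal whenever $A_T(y)>0$. Hence $W_T\ge h_T(1-p^T)$.

For $\beta=p=1/2$ and $T=2$, condition (7) holds and gives $W_2\ge15/32$. Equality holds because $A_2(y)=0$ at that subsidy. Formula (5), with $F=1/2$, gives $W_\infty=14/32$. This is the example of the introduction.

Now fix $T$ and let $\beta=p=1-\varepsilon$. The left side of (7) is $(T^2-j^2)\varepsilon+O(\varepsilon^2)$, so (7) holds for small $\varepsilon$. Formula (5) gives $W_\infty=\varepsilon T(T+1)/2+O(\varepsilon^2)$. Therefore
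$$\liminf_{\varepsilon\to0}\frac{W_T}{W_\infty}\ge\frac{2T}{T+1},$$
which proves the sharpness claim of Theorem 2.

**Failure of indexability.** Take $P^p_{0,1}=0$, $P^a_{0,1}=0.75$ and $P^p_{1,1}=P^a_{1,1}=0.95$. Then $c=0.05$, $d=0.25$ and $g(y)=0.75y$. We evaluate (3) at $\beta=1$, for $0.1\le\lambda\le0.16$:
$$
\begin{gathered}
U_1(c)=U_2(c)=0,\qquad U_1(d)=0.1875-\lambda,\\
A_2(x)=x(1.65-\lambda)-\lambda,\qquad U_2(d)=0.4125-1.25\lambda.
\end{gathered}
$$
At $y=0.08$ we have $\tau y=0.126$, and
$$A_3(y)=0.20415-1.1\lambda,\qquad U_2(\tau y)=0.2079-1.126\lambda.$$
So $\Lambda_3(y)=0.026\lambda-0.00375$. Passivity is strictly optimal at $\lambda=0.1$, while activation is strictly optimal at $\lambda=0.16$. Both inequalities persist for nearby transition probabilities and for $\beta$ close to $1$. This proves Theorem 3.

**Three hidden states.** Let the states be good, at risk and bad, with rewards $1,1,0$. Passivity moves the arm one state down, the bad state is absorbing under passivity, and activation restores the good state. Take the belief $(1-\varepsilon,\varepsilon,0)$ and $\beta=1-\varepsilon^2$, with $\varepsilon$ small. Count lost reward, plus $\lambda$ per activation, as cost.

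At horizon $2$, with $0\le\lambda\le\beta^2$, activation costs $\lambda$. Passivity costs $\beta\varepsilon+\min\{\beta\lambda,\beta^2\}>\lambda$. Activation is also strictly better for $\lambda<0$, so $W_2\ge\beta^2$.

At the infinite horizon, take $\lambda=2\varepsilon$. Two consecutive passive steps always end in the bad state, so activating now has optimal cost $Z\ge\lambda/(1-\beta^2)$. Delaying by one step costs $\beta\varepsilon+\beta Z\le Z$. Thus $W_\infty\le2\varepsilon$, and $W_2/W_\infty$ is unbounded.

## 6 Conclusion

A deadline can raise the Whittle index of a restless arm. Under (1), a single inequality decides whether the index is monotone in the horizon, and the index never exceeds three times its stationary value. The best universal constant lies in $[2,3]$. We have determined it for restart arms, but not in general. Negatively correlated arms are not covered.

## A Proofs of Lemmas 1 and 2

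### A.1 Proof of Lemma 1

(a) The value of never activating, including subsidies, is affine in $\omega$ with slope $\sum_{j\le t}(\beta p)^j$. Activation forgoes $\lambda$ and raises the expected next belief by $g$. Subtracting this affine value from $V_{\lambda,t}$ therefore gives (3).

(b) This follows by induction from (3), since $g\ge0$, $q\ge0$, $d\ge c$ and $h_t$ is nondecreasing.

(c) Here $\tau^jy\le y$. By (b), the quantity (4) lies between $0$ and $\beta A_t(y)^+$.

(d) If $A_t(1)\ge0$, then $R_t(1)=0$ by (c). A nonnegative convex function that vanishes at $1$ is nonincreasing. If $A_t(1)<0$, then $U_t\equiv0$ by (b) and (4), so $R_t=-A_t$. Activation is optimal exactly where $R_t=0$.

(e) By induction, $V_{\lambda,t}$ is convex and nondecreasing in $\omega$. Jensen's inequality gives $\Lambda_t\ge-\lambda$. If $\lambda>hg(1)$, induction gives $U_t\equiv0$ and $A_t<0$. □

### A.2 Two Identities

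Put $\Gamma_t=U_t(d)-U_t(c)$ and $M_t=1+ph_t+\sigma\kappa_t$. Since $\kappa_t=qh_t+\beta\Gamma_{t-1}$ and $a=p+\sigma q$, we also have $M_t=1+ah_t+\sigma\beta\Gamma_{t-1}$.

Substitute $U_t=A_t+R_t$, and use (2) and $h_{t+1}=\beta(1+ph_t)$. This gives
$$\Lambda_{t+1}(y)=\beta g(y)M_t-\lambda+\beta\big[(1-y)R_t(c)+yR_t(d)-R_t(\tau y)\big],\tag{8}$$
$$M_{t+1}=1+\beta aM_t-\sigma\beta\big[R_t(c)-R_t(d)\big],\qquad M_0=1.\tag{9}$$

### A.3 Proof of Lemma 2

By Lemma 1(e) and continuity in $\lambda$, the sign claim follows once $\Lambda_\infty(y)$ has at most one zero. If $q=0$, then $\Lambda_\infty=he-\lambda$. If $y\ge y^*$, use Lemma 1(b) and (c).

Now let $q>0$, $y<y^*$ and $\Lambda_\infty(y)=0$. By Lemma 1(d), $R_\infty$ vanishes on $[y,1]$, so $A_\infty(y)=\beta A_\infty(\tau y)$. Writing $\kappa=\kappa_\infty$, we obtain
$$A_\infty(x)-\beta A_\infty(\tau x)=K\kappa(x-y),\qquad A_\infty(y)=\frac{\beta\kappa(1-p)(y^*-y)}{1-\beta}.\tag{10}$$
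Hence $R_\infty(x)=\big(K\kappa(y-x)+\beta R_\infty(\tau x)\big)^+$. The unique bounded solution is $R_\infty(x)=K\kappa F(x)$.

The slope equation becomes $\kappa=hq+\beta\kappa(a-K\Delta)$. Therefore
$$K\kappa=\frac{\beta q}{1-\beta a+\beta K\Delta},\qquad M_\infty=\frac{1+\beta\Delta}{1-\beta a+\beta K\Delta}.$$
Equation (8) now forces $\lambda=\beta g(y)M_\infty+\beta K\kappa(F-y\Delta)$, which is (5).

Finally, if $\lambda>W_\infty(y)$, then $\Lambda_T(y)\to\Lambda_\infty(y)<0$. So $W_T(y)\le\lambda$ for all large $T$. □

## B Proof of Theorem 1

### B.1 Condition (6) Implies Decay

If $q=0$, then $\Lambda_t=h_te-\lambda$ and the claim is immediate. Suppose $c\ge y^*$. Let $\lambda'\le\lambda$ and $t'\ge t$, and mark quantities at subsidy $\lambda'$ with a prime. We show by induction on $t$ that $U'_{t'}-U_t$ is nondecreasing in $y$. For $t=-1$ this is Lemma 1(b).

Assume that $Z=U'_{t'-1}-U_{t-1}$ is nondecreasing. If $y\le y^*$, then $\tau y\le c\le d$, so
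$$\Lambda'_{t'}(y)-\Lambda_t(y)\ \ge\ \beta\big[(1-y)Z(c)+yZ(d)-Z(\tau y)\big]\ \ge\ 0.$$
If $y\ge y^*$, then $A'_{t'}(y)\ge A_t(y)$ and Lemma 1(c) applies. In both cases,
$$\Lambda_t(y)>0\ \Longrightarrow\ \Lambda'_{t'}(y)>0.\tag{11}$$

All the functions are piecewise affine, so it suffices to compare slopes away from their breakpoints. Where $\Lambda'_{t'}>0$, the slope of $U'_{t'}$ is $\kappa'_{t'}$. This is at least $\kappa_t$ because $Z(d)\ge Z(c)$, and $\kappa_t$ is at least the slope of $U_t$ by Lemma 1(d). Elsewhere both problems are passive by (11), and the slope of the difference is that of $\beta Z(\tau y)$. This completes the induction.

Statement (11) and Lemma 1(e) give indexability and index decay. Letting $t'\to\infty$ in the same comparisons shows that $\Lambda_t(y)\ge0$ implies $\Lambda_\infty(y)\ge0$, and hence $\lambda\le W_\infty(y)$. □

### B.2 A Single Run of Activations

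In the rest of Appendix B, $q>0$ and $c<y^*$. This forces $p>0$: if $p=0$, the arm is reverse and $c\ge b=y^*$.

Let $\iota=1$ if $d\ge y^*$, and $\iota=0$ otherwise. Call $x\in\{c,d\}$ a *low reset* if $x<y^*$. Define $B_{-1}=0$ and
$$B_s(x)=h_sg(x)-\lambda+\iota\beta x\,B_{s-1}(d)^+.$$
This is the value of activating if the arm is abandoned after any low reset. For $s\ge0$ it is nondecreasing in $s$ and $x$, with limit $B_\infty$.

**Lemma 3.** *Let $\beta y^*\le y<y^*$, and suppose that*

- *(i) $B_{s-j}(\tau^jx)\le0$ for every low reset $x$ and all $0\le j\le s\le t$;*
- *(ii) $B_t(y)>0$, and $B_t(y)>\beta^jB_{t-j}(\tau^jy)$ for $1\le j\le t$.*

*Then $A_s=B_s$ for $0\le s\le t+1$, and $W_t(y)>\lambda$.*

*Proof.* Use (i), (4) and Lemma 1(c) inductively. They give $U_s(x)=0$ at low resets for $s\le t$, and $A_s=B_s$ for $s\le t+1$. By (ii), $\Lambda_t(y)>0$.

Since indexability is not assumed, we must also treat every $\lambda'<\lambda$. Put $\Theta_s=A'_s-A_s$, a positive affine function. At a low reset, $U'_s-U_s=U'_s$ for $s\le t$, which is nondecreasing in $s$. If $d\ge y^*$, then
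$$U'_s(d)-U_s(d)=\big(A_s(d)+\Theta_s(d)\big)^+-A_s(d)^+,$$
which is nondecreasing in both $A_s(d)$ and $\Theta_s(d)$. By induction, $\Theta_s$ is nondecreasing in $s$ for $s\le t$. Since $\Theta_t(x)/x$ is nonincreasing,
$$\beta^j\Theta_{t-j}(\tau^jy)\le\beta\,\frac{y^*}{y}\,\Theta_t(y)\le\Theta_t(y).$$
So (ii) also holds with $A'$ in place of $B$, and $\Lambda'_t(y)>0$. Continuity in the subsidy gives $W_t(y)>\lambda$. □

Below, $\delta=y^*-y$ tends to $0$, and constants may depend on the arm and on $\beta$. Write
$$\varepsilon_s(x)=B_\infty(x)-B_s(x)=h(\beta p)^sg(x)+\iota\beta xf_{s-1},\qquad f_s=B_\infty(d)^+-B_s(d)^+.$$
If $\iota=1$ and $B_\infty(d)>0$, then $f_{-1}=B_\infty(d)$ and $f_s=\min\{B_\infty(d),\varepsilon_s(d)\}$. Consequently,
$$\beta d\,f_{s-1}\ \le\ f_s\ \le\ \beta d\,f_{s-1}+h(\beta p)^s.\tag{12}$$

### B.3 Overshoot When $d<1$

Take $\lambda=W_\infty(y)>0$. We have $hq\le\kappa_\infty\le hq/(1-\beta a)$. By (10), both $A_\infty(y)$ and $A_\infty(y^*)$ are of exact order $\delta$.

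From a low reset $x$, the stationary policy waits until the belief reaches $y$. This waiting time tends to infinity, so $U_\infty(x)=o(\delta)$. It follows that $0\le A_\infty-B_\infty=o(\delta)$ uniformly. Thus $B_\infty(y)$ and $B_\infty(y^*)$ are of exact order $\delta$. Since activation is optimal at $y$ in the stationary problem,
$$B_\infty(y)\ge\beta^jB_\infty(\tau^jy)-o(\delta)\quad\text{uniformly in }j.\tag{13}$$

Write $\varepsilon_s=\varepsilon_s(y)$, and fix $\max\{p,d\}<m<m'<1$. Up to constant factors, $\varepsilon_s$ equals $(\beta p)^s+\iota f_{s-1}$. By (12), there is a constant $C$ such that, for all $s,j\ge0$,
$$\varepsilon_{s+j}\le C(\beta m)^j\varepsilon_s,\qquad \varepsilon_{s+1}\ge\beta\min\{p,y^*\}\,\varepsilon_s.\tag{14}$$

**Choice of horizon.** Let $n$ be the last $s\ge0$ with $B_s(y)\le0$, so that $\varepsilon_n\ge B_\infty(y)$. Fix $J$ with $C(m/m')^J<1$. Let $t$ minimize $\varepsilon_s/(\beta m')^s$ over $0\le s\le n+J$. By (14), any $s\le n$ is beaten by $s+J$, so $n<t\le n+J$. Hence $B_t(y)>0$, and (14) gives $\varepsilon_t=\Omega(\delta)$.

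**Condition (ii).** For $1\le j\le t$, minimality gives
$$\beta^j\varepsilon_{t-j}(\tau^jy)\ge\beta^j\varepsilon_{t-j}\ge\varepsilon_t/m'.$$
Together with (13),
$$B_t(y)-\beta^jB_{t-j}(\tau^jy)\ge(1/m'-1)\varepsilon_t-o(\delta)>0.$$

**Condition (i).** By (14), there is a constant $J'$ such that $\varepsilon_i\ge B_\infty(y^*)$ whenever $0\le i\le n-J'$. For these $i$ we have $B_i(y^*)\le0$. This covers $j\ge J+J'$. For smaller $j$, the point $\tau^jx$ is a fixed distance below $y^*$, so
$$B_{s-j}(\tau^jx)\le B_\infty(y^*)-hq(y^*-\tau^jx)<0.$$

Lemma 3 gives $W_t(y)>W_\infty(y)$ for all small $\delta$. By Lemma 2, the sequence $W_T(y)$ cannot be nondecreasing. □

### B.4 Failure of Decay When $d=1$

A forward arm has $d=\tau1-g(1)<1$. So the arm is reverse with $P^a_{1,1}=1$. Also $y^*<1$, since $P^p_{1,1}=1$ would give $a\le p$.

For $0\le\lambda\le hg(1)$, we have $B_\infty(1)=(hg(1)-\lambda)/(1-\beta)$. The value $B_\infty(y^*)$ is positive at $\lambda=0$ and negative at $\lambda=hg(1)$. For small $\delta$, we can therefore choose $\lambda$ with $B_\infty(y)=\beta B_\infty(\tau y)$ and with $B_\infty(1)$ bounded away from zero.

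Let $\kappa$ be the slope of $B_\infty$. Then (10) holds for $B_\infty$, so $B_\infty(y)$ and $B_\infty(y^*)$ are of exact order $\delta$. By (12), $f_s/\beta^s$ increases to a limit $E$ that is bounded above and away from zero, and
$$\varepsilon_s(x)=\beta^s\big(Ex+O(p^s)\big).$$

Let $n$ and $v$ be the least integers with $\beta^n\le\delta$ and $p^v\le\delta$. Set $t=\max\{n,v\}+J$ for a large constant $J$, and put
$$y'=y-\frac{(1+\beta)\beta^tE(1-p)\delta}{2K\kappa}=y-O(\delta^2).$$
For $s\in\{t,t+1\}$,
$$B_s(y')-\beta B_{s-1}(\tau y')=E(1-p)\delta\beta^t\Big[\beta^{s-t}-\frac{1+\beta}2+O(p^J+\delta)\Big].\tag{15}$$
For large $J$ and small $\delta$, this is positive at $s=t$ and negative at $s=t+1$.

For $j\ge2$, summing (10) gives
$$B_\infty(y')-\beta^jB_\infty(\tau^jy')\ge\beta K\kappa(1-p)\delta-O(\delta^2).$$
Since $B_{t-j}\le B_\infty$ and $\varepsilon_t(y')=O(\beta^J\delta)$, condition (ii) holds at $y'$.

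For (i), note that $B_{s-j}(\tau^jc)$ is at most each of
$$B_\infty(\tau^jc)=O(\delta)-\kappa p^j(y^*-c),\qquad B_{s-j}(y^*)\le O(\delta)-\beta^{s-j+1}y^*B_\infty(1).$$
For a suitable constant $J'$, the first is negative when $j\le v-J'$, and the second when $s-j\le n-J'$. One of these applies, because $t<n+v-2J'$ for small $\delta$.

Lemma 3 gives $W_t(y')>\lambda$. It also identifies $A_s$ with $B_s$ up to $t+1$, so (15) gives $\Lambda_{t+1}(y')<0$. Hence $W_{t+1}(y')\le\lambda<W_t(y')$. □

## C Proof of Theorem 2

Suppose activation is optimal at $y$ and $\lambda$ for some finite horizon. If (6) holds, Appendix B.1 gives $\lambda\le W_\infty(y)$. If $y\ge y^*$, the same follows from Lemma 1(b), (c) and Lemma 2. We may therefore assume
$$q>0,\qquad p>0,\qquad c<y^*,\qquad y<y^*,\qquad\lambda>0.$$

Write $g=g(y)$, and define
$$
\begin{gathered}
\bar e=\frac ep,\qquad \gamma=\tau c-c=(1-p)(y^*-c),\qquad z=\frac{(\tau y-c)^+}{p},\qquad u=\frac{pz}{\gamma},\\
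\bar u=\max\{u,1\},\qquad \xi=\frac{pu}{1+pu},\qquad \frac1\psi=1-\beta+\frac{\beta}{1+\bar u}.
\end{gathered}
$$
Then $1-\beta\xi\ge1/\psi$. Since $(1-p)u\le1$, we have $\xi\le p$. Equation (2) gives $\gamma=pc-\sigma e$, and also $g=qz+a\bar e$ whenever $\tau y\ge c$. For forward arms, $c+e=b\le K$, and $\tau y\ge c$ always holds.

### C.1 Auxiliary Bounds

**Lemma 4.** *We have $2\beta F\ge z(\psi-2)^+$. For forward arms, also $K(y+\beta F)\ge y^2/2$.*

*Proof.* If $u\le1$, then $\psi\le2$. Otherwise, let $\Phi(x)=\sum_{j\ge0}\beta^j(x-j)^+$. We have $\Phi(x)=x$ on $[0,1]$ and $\Phi(x)=x+\beta\Phi(x-1)$ for $x>1$. Induction on $\lceil x\rceil$ gives
$$\Phi(x)\ge\frac{x(x+1)}{2(1+(1-\beta)x)}.$$
Since $\tau^jc-c\le j\gamma$, we get $p(z+\beta F)\ge\gamma\Phi(u)\ge pz\psi/2$. This proves the first claim.

For forward arms, $\tau^jc\le\tau^{j+1}0\le1-p^{j+1}$. Put $\chi_i=(1-(1-y)p^{-i})^+$, which is nonincreasing in $i$. Comparing two geometric distributions gives
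$$K(y+\beta F)\ge K\sum_{i\ge0}(\beta p)^i\chi_i\ge(1-p)\sum_{i\ge0}p^i\chi_i\ge(1-p)\sum_{i\ge0}\big(y-(1-p)i\big)^+\ge\frac{y^2}2.\quad\square$$

**Lemma 5.** *For every $s\ge0$,*
$$R_s(c)-R_s(\tau y)\le\xi\big(\lambda-\bar e(M_s-1)\big)^+.$$
*If $R_s(c)>0$, then also $R_s(c)\le\lambda-\bar e(M_s-1)$.*

*Proof.* The first claim is trivial if $R_s(c)=0$, so assume $R_s(c)>0$. Put
$$E=\beta\big[U_{s-1}(\tau c)-U_{s-1}(c)\big],\qquad G=\gamma\kappa_s/p-E.$$
Then $R_s(c)=\lambda-h_se-c\kappa_s+E$. Using $\gamma=pc-\sigma e$,
$$R_s(c)+G=\lambda-\bar e(M_s-1).$$
For $x>c$, convexity gives $\beta[U_{s-1}(\tau x)-U_{s-1}(\tau c)]\ge p(x-c)E/\gamma$. Therefore
$$0\le R_s(c)-R_s(x)\le p(x-c)G/\gamma.$$
So $G\ge0$, which proves the second claim.

Let $Y=R_s(c)-R_s(\tau y)$. If $\tau y\le c$, then $Y\le0$. Otherwise $Y\le puG$ and $Y\le R_s(c)$, so $Y\le\xi(R_s(c)+G)$. □

**Lemma 6.** *For every $s$, we have $M_s\le\bar M$, where*
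$$\bar M=\frac1{1-\beta a}\ \text{ for reverse arms},\qquad \bar M=\frac{1+q\lambda/g(1)}{1-\beta a}\ \text{ for forward arms}.$$

*Proof.* Let $S=R_s(c)-R_s(d)\ge0$. The reverse case follows directly from (9). For forward arms, it suffices by (9) to show $S\le q\lambda/g(1)$. We may assume $R_s(c)>0$, so that $U_s(c)=\beta U_{s-1}(\tau c)$.

We claim that $\Gamma_s\ge\beta p\Gamma_{s-1}$. If $d\le y^*$, use $U_s(d)\ge\beta U_{s-1}(\tau d)$ and convexity, noting that $\tau c\ge c$ and $\tau d\ge d$. If $d>y^*$, use $U_s(d)\ge\beta U_{s-1}(d)$. Convexity then gives $\Gamma_s\ge\beta(1-\gamma/a)\Gamma_{s-1}$, and $\gamma\le(1-p)a$.

It follows that
$$S=a\kappa_s-\Gamma_s\le q(ah_s-\beta\Gamma_{s-1})=q(M_s-1).$$
Lemma 5 gives $S\le\lambda-\bar e(M_s-1)$. Combining the two, $S(q+\bar e)\le q\lambda$. Finally, $q+\bar e\ge g(1)$. □

From now on, let $t+1\ge1$ be the smallest horizon at which activation is optimal at $y$. Thus $\Lambda_{t+1}(y)\ge0$ and $R_t(y)>0$.

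### C.2 Restart Arms

Here $c=d$, $M_t=1$, $q=p$ and $g=pz$. Equation (8) and Lemma 5 give $\lambda\le\beta g+\beta\xi\lambda$. By Lemma 4 and (5),
$$\lambda\le\beta pz\psi\le2\beta(g+\beta pF)=2W_\infty(y).\qquad\square$$

### C.3 General Arms with $d>\tau y$ or $R_t(d)=0$

In either situation, Lemma 1(d) gives $R_t(d)\le R_t(\tau y)$ and $d>y$. Hence $\Delta=F$ and $N=g+\beta Fg(1)$. Equation (8) and Lemma 5 give
$$\lambda\le\beta gM+\beta(1-y)\xi\big(\lambda-\bar e(M-1)\big)^+\tag{16}$$
for $M=M_t$. The right side is nondecreasing in $M$, because $\xi\bar e\le e\le g$. So (16) also holds for $M=\bar M$.

**Case 1: reverse arms.** If $\tau y\le c$, then $\xi=0$ and $(1-\beta a)\lambda\le\beta g$. Otherwise put $\ell=(1-\beta a)\lambda-\beta a\bar e$. Then (16) gives $\ell\le\beta qz+\beta\xi\ell^+$, so $\ell\le\beta qz\psi$. In both situations, Lemma 4 yields
$$(1-\beta a)\lambda\le2\beta N.$$
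Lemma 1(e) gives $\beta KF\lambda\le\beta^2Fg(1)\le\beta N$. Adding the two inequalities and using (5) proves $\lambda\le3W_\infty(y)$.

**Case 2: forward arms.** Here $1-\beta a=K+\beta q$. Put
$$H=\frac{\beta g(1)-K\lambda}{1-\beta a}\ge0,\qquad \ell=q\lambda-a\bar eH,\qquad Q=g-(1-y)a\bar e=qz+ya\bar e.$$
Direct substitution gives $\beta g(1)\bar M=\lambda+H$ and $g(1)(\bar M-1)=p\lambda+aH$. Multiplying (16) by $g(1)$ therefore gives
$$(1-y)(\ell-\beta\xi\ell^+)\le HQ.$$
Since $a\bar e\le e$ and $y\le z$, we have $0\le Q\le g(1)z$. By Lemma 4,
$$(1-y)q\lambda\le H\big[(1-y)a\bar e+\psi Q\big]\le H\big[2g+(\psi-2)^+g(1)z\big]\le2HN.$$
Solving for $\lambda$, and rewriting (5), we obtain
$$\lambda\le\frac{\beta g(1)N}{KN+q(1-y)(K+\beta q)/2},\qquad W_\infty(y)=\frac{\beta g(1)N}{KN+q[\beta g(1)+K(1-y)]}.$$
So $\lambda\le3W_\infty(y)$ follows if
$$q\big[\beta q(3y-1)+2\beta e-K(1-y)\big]\le4KN.$$
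Since $K\ge\beta e$, it suffices to show
$$q^2(3y-1)+qe(1+y)\le4KN.\tag{17}$$

We have $N=(1-y)e+g(1)(y+\beta F)$ and $q+e=g(1)=\tau1-d<1-y$. Lemma 4 and $K\ge e$ give
$$4KN\ge4e^2(1-y)+2y^2g(1)\ge4e^2(1-y)+\frac{2y^2q^2}{1-y}+4y^2qe.$$
Subtracting the left side of (17) from the last expression leaves
$$\frac{1-4y+5y^2}{1-y}\,q^2+4(1-y)e^2-(1+y-4y^2)\,qe.$$
Now $1-4y+5y^2\ge1/5$ and $1+y-4y^2\le17/16$. By the arithmetic–geometric mean inequality, this is at least $(4/\sqrt5-17/16)\,qe\ge0$. This proves (17). □

### C.4 General Arms with $d\le\tau y$ and $R_t(d)>0$

A reverse arm has $d\ge\tau1\ge y^*>\tau y$, so the arm is forward. Since $U_t(\tau y)\ge U_t(d)\ge U_t(c)$, equation (3) gives
$$K\lambda\le\beta g.\tag{18}$$

Passivity is optimal after either reset. Hence the action sequence (active, passive) is at least as good as (passive, active) and as (passive, passive), each followed by optimal play. Average these two comparisons with weights $\theta$ and $1-\theta$, where
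$$1-\theta=\frac{1-d}{1+\bar u}.$$
With the concave nondecreasing function $f(x)=-\beta^2V_{\lambda,t-1}(1-x)$, the result is
$$(1-\beta\theta)\lambda\le\beta g-\Psi(f),\tag{19}$$
where
$$\Psi(f)=(1-y)f(\tau c)+yf(\tau d)-\theta\big[(1-\tau y)f(c)+\tau y\,f(d)\big]-(1-\theta)f(\tau^2y).$$

**Step 1: $\Psi(f)\ge0$.** All five arguments of $f$ lie in $[c,\tau^2y]$. On these points, $f$ is a constant plus a nonnegative combination of the functions $\min\{x,k\}$ with $k\in[c,\tau^2y]$. For these functions, $\Psi$ is concave in $k$ on $[c,d]$ and on $[d,\tau^2y]$, and it vanishes at $k=c$. Two values of $k$ remain to be checked.

*At $k=\tau^2y$,* we have $\Psi=\hat g-(1-\theta)g(\tau y)$, where
$$\hat g=g(\tau y)-pg=(1-p)e+qb=(1-a)e+qc.$$
These expressions show that $\hat g\ge q\gamma$ and $\hat g\ge(1-d)g(c)$. Since $g(\tau y)=\hat g+pg(c)+q\gamma(u-1)$, we get $(1-d)g(\tau y)\le(1+\bar u)\hat g$. So $\Psi\ge0$.

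*At $k=d$,* we have $\Psi=\theta(1-\tau y)a-(1-y)(a-\gamma)^+$. We may assume $a>\gamma$, so that $y>c$ and $u\ge a/\gamma$. The ratio $(1-x)/(1-\tau x)$ is nonincreasing in $x$. Hence
$$\frac{(1-y)(a-\gamma)}{(1-\tau y)a}\le\frac{(1-c)(a-\gamma)}{(1-\tau c)a}=1-\frac{\gamma(1-d)}{(1-\tau c)a}\le1-\frac{1-d}{u}\le\theta.$$
So $\Psi\ge0$ here too.

**Step 2: comparison with (5).** For $r,s\in[0,1]$, we have $1-\beta+\beta rs\ge(1-\beta+\beta r)(1-\beta+\beta s)$. Taking $r=1-d$ and $s=1/(1+\bar u)$ gives $1-\beta\theta\ge(1-\beta d)/\psi$. By (19),
$$(1-\beta d)\lambda\le\beta g\psi.$$

We claim that $g\psi\le2N$. This is clear if $\psi\le2$. Otherwise $z>0$. The function $F(\cdot)$ is convex and vanishes at $\tau y$, so $\Delta\ge aF/(pz)$. Thus $e\Delta+qF\ge gF/z$, and Lemma 4 proves the claim.

Finally, $c\le K$ and $\Delta\le F$. So (18) gives
$$(\beta c+\beta K\Delta)\lambda\le\beta g+\beta^2g\Delta\le\beta N.$$
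Since $1-\beta a=(1-\beta d)+\beta c$, adding the two bounds gives $(1-\beta a+\beta K\Delta)\lambda\le3\beta N$. By (5), $\lambda\le3W_\infty(y)$. This completes the proof of Theorem 2. □
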